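# A CONVERSE TO SCHWARTZ'S THEOREM, AND THE PRIORS THAT ARE CONSISTENT UNDER A KNOWN COMPETING RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample is drawn from a survival function $\bar F_0\bar G$ with $F_0$ known. Shyamalkumar (1996) found that a Dirichlet prior on $G$ is inconsistent. We determine which priors are consistent when follow-up is finite and $F_0$ is continuous during it. The prior is arbitrary, except that its weak support must contain the distribution with no excess risk. Take any class of distributions $G$ that have bounded densities relative to $F_0$ and allow survival to the end of follow-up, and suppose that it is closed under mixing with the no-risk distribution. Weak posterior consistency on the class is equivalent to total variation consistency of the posterior mean. Both are equivalent to a support condition in which $F_0$ does not appear. In particular, a symmetric Pólya tree is consistent if and only if its parameters tend to infinity.

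The main step is a general converse to Schwartz's theorem. If a prior is weakly consistent on a convex class and has sublinear redundancy at one member which boundedly dominates the others, then it has sublinear redundancy at every member.

*Key words and phrases:* Posterior consistency, Kullback-Leibler support, merging, competing risks, Pólya tree, neutral to the right prior.

## 1 Introduction

Let a lifetime be the minimum of two independent times, one with a known distribution $F_0$ and the other with an unknown distribution $G$. The cause of death is not recorded, and we wish to estimate $G$. This is the basic model of relative survival, and a special case of estimation under uniform stochastic ordering. Rojo and Samaniego (1991) showed that maximum likelihood is inconsistent under that ordering, and in 1993 they gave a simple consistent estimator.

Shyamalkumar (1996) showed that with a Dirichlet prior and continuous data the Bayes estimator of $G$ escapes to infinity. He proposed the discreteness of the Dirichlet process as a heuristic explanation, and concluded that the Kullback-Leibler support of a prior matters here, rather than its weak support. This leaves open what a prior actually needs in order to be consistent.

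The general theory supplies sufficient conditions. Schwartz (1965) proved weak consistency on the Kullback-Leibler support. Barron (1988) isolated the property which her proof uses, called *merging*: the marginal likelihood is not exponentially smaller than the true likelihood. Kleijn (2021) extended this to remote contiguity. Bariletto and Walker (2025) study necessary conditions for Hellinger inconsistency, but they assume Kullback-Leibler support. Merging is not necessary in general, since with direct observations the Dirichlet prior is consistent at continuous distributions without merging at any of them. Consistency of that kind is known from examples to be fragile. See Freedman and Diaconis (1983) and Linero (2026) for mixtures of Dirichlet priors, and Pruitt (1992) and Ghosh et al. (2006) for bivariate censoring.

We show that a consistent prior can do without merging only in an all-or-nothing way. Once it merges at one distribution, consistency along line segments forces it to merge at every distribution with a bounded density relative to that one. We know of no earlier result deriving merging from weak consistency for arbitrary priors. Under a known competing risk the first merging point comes free, because $F_0$ alone can explain the data. This is why the problem has an exact answer.

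The second section collects the tools and defines the *predictive support* of a prior. The third proves the converse to Schwartz's theorem, for i.i.d. sampling on any Polish space. The fourth characterizes consistency under a known competing risk with finite follow-up. The fifth treats Pólya trees and neutral to the right priors. It also shows that Kullback-Leibler support is not necessary, and that a prior on discrete distributions can be consistent.

## 2 Pre-requisites

We write $D(P\|Q)$ for the Kullback-Leibler divergence and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. By the *density* of one measure with respect to another we always mean the density of its absolutely continuous part. No model is assumed to be dominated. Consistency refers to the weak topology unless we say otherwise.

### 2.1 Redundancy and Merging

Let $\Pi$ be a prior on the probability measures $P$ on a Polish space. Put $M_n=\int P^n\,d\Pi(P)$, and let $\hat P_n$ be the posterior mean given $Z^n=(Z_1,\dots,Z_n)$. Since $\hat P_n$ is the conditional law of $Z_{n+1}$ under $M_{n+1}$, the density of $M_{n+1}$ with respect to a product probability is the density of $M_n$ times that of $\hat P_n$.

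The data are i.i.d. from $P_0$, and $E$ denotes expectation under their true law. Whenever we use a posterior we shall have $P_0^n\ll M_n$, so its version is immaterial. Define the *redundancy* and its rate by
$$R_n(P_0)=D(P_0^n\|M_n),\qquad r(P_0)=\limsup_n R_n(P_0)/n .$$
We say that $\Pi$ *merges* at $P_0$ if $r(P_0)=0$. The chain rule and convexity give two standard facts, see Barron (1998):
$$R_{n+1}(P_0)=R_n(P_0)+E\,D(P_0\|\hat P_n), \tag{1}$$
$$R_n(P_0)\le-\log\Pi(B)+n\sup_{P\in B}D(P_0\|P). \tag{2}$$
Thus $R_n$ is nondecreasing, and $\Pi$ merges on its Kullback-Leibler support. We also use the elementary inequality
$$Q(B)\log\frac1{P(B)}\le D(Q\|P)+\log 2 . \tag{3}$$

Let $L_n$ be the log density of $M_n$ with respect to $P_0^n$, evaluated at the data. Then $EL_n=-R_n(P_0)$ and $Ee^{L_n}\le1$, so that $E|L_n|\le R_n(P_0)+2$. The next lemma is essentially the argument of Barron (1988).

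**Lemma 2.1** *Let $B_n$ be events involving the parameter, any latent variables, and $Z^n$. Suppose that their probabilities under the Bayesian joint law are $O(e^{-bn})$, with $b>0$.*

1. *If $r(P_0)=0$, then $E\,\Pi(B_n\mid Z^n)\to0$.*
2. *If $\liminf L_n/n>-b$ a.s., then $\Pi(B_n\mid Z^n)\to0$ a.s.*

PROOF. Draw the data from $P_0^n$ and everything else from the posterior. This law has divergence $R_n(P_0)$ from the Bayesian joint law, so (3) gives the first part. For the second, $E[\Pi(B_n\mid Z^n)e^{L_n}]=O(e^{-bn})$. By Markov's inequality and the Borel-Cantelli lemma, $\Pi(B_n\mid Z^n)e^{L_n}\le n^2e^{-bn}$ eventually. □

**Remark 2.1** For bounded measurable $f$, Hoeffding's inequality lets us take $B_n=\{|\int f\,dP-n^{-1}\sum f(Z_i)|>\varepsilon\}$. Hence merging makes the posterior of $\int f\,dP$ consistent in probability. If $\liminf L_n/n\ge0$ a.s., it is consistent almost surely.

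### 2.2 The Predictive Support

Now let $\Pi$ be a prior on distributions $G$ which may be observed indirectly. An *experiment* $A$ consists of a true law $A_0$ for one observation and a Markov kernel $K$, the model for that observation being $GK$. Put
$$\ell_A(G)=D(A_0\|GK),\qquad R_n^A=D\Big(A_0^n\,\Big\|\int(GK)^n\,d\Pi\Big),\qquad r_A=\limsup_n R_n^A/n .$$
The following lemma adapts the argument by which the "less noisy" ordering of channels is tensorized, see Polyanskiy and Wu (2017).

**Lemma 2.2** *Let $\mathcal C$ be a set with $\Pi(\mathcal C)=1$ which contains the mean of every probability on $\mathcal C$. If $\ell_B\le C\ell_A+\varepsilon$ on $\mathcal C$, with $C\ge1$, then $r_B\le Cr_A+\varepsilon$.*

PROOF. Let $B'$ perform $B$ with probability $1/C$ and otherwise return a blank. Then $\ell_{B'}=\ell_B/C\le\ell_A+\varepsilon/C$. Let $T_j$ be the redundancy of $j$ observations from $B'$ together with $n-j$ from $A$. The samples defining $T_j$ and $T_{j+1}$ have $n-1$ observations in common. Let these have redundancy $T$ and give the posterior mean $\hat G\in\mathcal C$. By the chain rule,
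$$T_j=T+E\,\ell_A(\hat G),\qquad T_{j+1}=T+E\,\ell_{B'}(\hat G).$$
Hence $T_n\le R_n^A+n\varepsilon/C$. But $T_n=ER^B_N$ with $N\sim\mathrm{Bin}(n,1/C)$. Since $R_k^B$ is nonnegative and nondecreasing in $k$, the law of large numbers finishes the proof. □

**Definition 2.1** The *predictive support* $\mathcal S(\Pi)$ is the set of $G_0$ for which
$$S_n(G_0):=D\Big(G_0^n\,\Big\|\int\Big(\frac{G+G_0}2\Big)^n d\Pi(G)\Big)=o(n).$$

This is merging in the experiment with true law $G_0$ and kernel $K(x,\cdot)=(\delta_x+G_0)/2$. Averaging with the truth is a familiar device in likelihood theory, see van de Geer (1993). The loss in this experiment is $J(G_0,G)=D(G_0\|(G+G_0)/2)$. Pinsker's inequality and the bound $-\log\frac{1+x}{2}\le(1-x)^+$ give, for every $\eta>0$,
$$J(G_0,G)\le\|G-G_0\|\le\sqrt{2J(G_0,G)}\le\eta+J(G_0,G)/(2\eta). \tag{4}$$
For a finite partition $T$, let $\|\cdot\|_T$ be the total variation distance on the field generated by $T$.

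**Lemma 2.3**

1. *$\mathcal S(\Pi)$ is closed in total variation. It contains the total variation support of $\Pi$, and every $G_0$ at which $\Pi$ merges under direct observation.*
2. *If $G_0\in\mathcal S(\Pi)$ and $c<G_0(A)$, then $\mathcal C=\{G:G(A)\ge c\}$ has positive prior probability and $G_0\in\mathcal S(\Pi(\cdot\mid\mathcal C))$.*
3. *If $G_0\in\mathcal S(\Pi)$ and $\varepsilon>0$, then $\Pi(\|G-G_0\|_T\le\varepsilon)\ge e^{-o(k)}$ as $k\to\infty$, uniformly over partitions $T$ with at most $k$ cells.*

PROOF. 1. By (4), $J(G_1,G)\le\|G_1-G_0\|+\eta+J(G_0,G)/(2\eta)$. If $G_0\in\mathcal S(\Pi)$, Lemma 2.2 gives $\limsup S_n(G_1)/n\le\|G_1-G_0\|$, which proves closedness. The first inclusion follows from (2) and (4), and the second from the data processing inequality.

2. Work in the experiment of Definition 2.1. By Remark 2.1, $\Pi(\mathcal C\mid Z^n)\to1$ in probability, so $\Pi(\mathcal C)>0$. The log density for the conditioned prior is
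$$L_n'=L_n+\log\Pi(\mathcal C\mid Z^n)-\log\Pi(\mathcal C).$$
Thus $L_n'/n\to0$ in probability. Since $L'_n\ge-n\log2$, it follows that $-EL_n'=o(n)$.

3. Take $n=\lceil16k/\varepsilon^2\rceil$ and let $\mathbb P_n$ be the empirical measure. Under any $P^n$, the probability that $\|\mathbb P_n-P\|_T>\varepsilon/4$ is at most $2^ke^{-n\varepsilon^2/8}\le e^{-k}$. Let $\pi$ be the prior probability in question. The event $\{\|\mathbb P_n-G_0\|_T\le\varepsilon/4\}$ has probability at least $1-e^{-k}$ under $G_0^n$, and at most $\pi+e^{-k}$ under the mixture in Definition 2.1. By (3),
$$(1-e^{-k})\log\frac1{\pi+e^{-k}}\le S_n(G_0)+\log2=o(k).\qquad\square$$

## 3 A Converse to Schwartz's Theorem

### 3.1 An Identity

Return to the setting of Section 2.1. Suppose that $R_n(P_1)<\infty$ for all $n$, and that $\theta P_0\le P_1$ for some $\theta\in(0,1)$. Then $P_1=\theta P_0+(1-\theta)Q$ for a probability $Q$. So a sample from $P_1$ is a sample from $P_0$ mixed with a sample from $Q$, and we shall reveal the second part gradually. Differentiation along a path of this kind is used in the area theorem of coding theory (Ashikhmin, Kramer and ten Brink, 2004) and for Poisson channels (Atar and Weissman, 2012).

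For $0\le t\le1$ put
$$W_t=\theta P_0+t(1-\theta)Q,\qquad w_t=\theta+t(1-\theta),\qquad P^{(t)}=W_t/w_t .$$
Then $P^{(t)}=(1-s)P_0+sP_1$ with $s=t/w_t$. Let $q$, $p_t$ and $\hat p_k$ be the densities of $Q$, $P^{(t)}$ and $\hat P_k$ with respect to $P_1$. Note that $q\le1/(1-\theta)$ and $t\le p_t\le1/\theta$. Write $E_t$ for expectation under sampling from $P^{(t)}$, and set
$$\Delta_k(t)=E_t\int\log\frac{\hat p_k}{p_t}\,dQ,\qquad b(k;n,w)=\binom nk w^k(1-w)^{n-k}.$$

**Lemma 3.1** *For every $n\ge1$,*
$$\sum_{k=0}^n b(k;n,\theta)R_k(P_0)=R_n(P_1)+n(1-\theta)\int_0^1\sum_{k=0}^{n-1}b(k;n-1,w_t)\,\Delta_k(t)\,dt. \tag{5}$$

PROOF. Let $l_k$ be the log density of $M_k$ with respect to $P_1^k$, with $l_0=0$. It is symmetric, and it is $P_1^k$-integrable because $R_k(P_1)<\infty$. Since $P_0$, $Q$ and $W_t$ are bounded by multiples of $P_1$, the function
$$\Psi(t)=\sum_{k=0}^n\binom nk(1-w_t)^{n-k}\int l_k\,dW_t^k$$
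is a polynomial in $t$ with finite coefficients. Its values at the ends are
$$\Psi(1)=-R_n(P_1),\qquad\Psi(0)=n\theta D(P_0\|P_1)-\sum_kb(k;n,\theta)R_k(P_0).$$
Differentiate, and use symmetry and $l_{k+1}=l_k+\log\hat p_k(z_{k+1})$. This gives
$$\begin{aligned}\Psi'(t)&=n(1-\theta)\sum_{k=0}^{n-1}\binom{n-1}k(1-w_t)^{n-1-k}\Big[\int l_{k+1}\,d(W_t^k\otimes Q)-\int l_k\,dW_t^k\Big]\\&=n(1-\theta)\sum_{k=0}^{n-1}b(k;n-1,w_t)\,E_t\int\log\hat p_k\,dQ .\end{aligned}$$
Next let $\omega_t=dW_t/dP_1\in[t,1]$ and
$$\Phi(t)=\int\omega_t\log\omega_t\,dP_1-w_t\log w_t .$$
This is continuous on $[0,1]$, with $\Phi(0)=\theta D(P_0\|P_1)$ and $\Phi(1)=0$. For $t>0$ we have $\Phi'(t)=(1-\theta)\int\log p_t\,dQ$, which is integrable in $t$. Integrating $\Psi'-n\Phi'$ over $[0,1]$ gives (5). □

### 3.2 The Converse

We call the Bayes estimator *asymptotically unbiased* at $P$ if $E\hat P_n\to P$ weakly under sampling from $P$. Consistency in probability implies this.

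**Theorem 3.1** *Let $\Pi$ be any prior. Let $r(P_1)<\infty$ and $P_0\le CP_1$, with $C>1$. If the Bayes estimator is asymptotically unbiased at $(1-s)P_0+sP_1$ for Lebesgue almost every $s\in(0,1)$, then*
$$r(P_0)\le C\,r(P_1).$$

PROOF. Take $\theta=1/C$. The density of $E_t\hat P_k$ is at least $E_t\hat p_k$, so Jensen's inequality gives
$$\Delta_k(t)\le D(Q\|P^{(t)})-D(Q\|E_t\hat P_k)\le\log\frac1{t(1-\theta)} .$$
For almost every $t$ we have $E_t\hat P_k\to P^{(t)}$ weakly. The divergence is weakly lower semicontinuous, so $\limsup_k\Delta_k(t)\le0$ for these $t$. The same then holds for the binomial averages in (5). The upper bound in the display is integrable in $t$, and Fatou's lemma yields
$$\sum_kb(k;n,\theta)R_k(P_0)\le R_n(P_1)+o(n).$$
Given $j$ and $C'>C$, take $n=\lceil C'j\rceil$. By monotonicity of $R_k$, the left side is at least $(1-o(1))R_j(P_0)$. Hence $r(P_0)\le C'r(P_1)$. □

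**Corollary 3.1** *Let $\mathcal P$ be a convex class whose members have bounded densities with respect to some $P_1\in\mathcal P$. Suppose that $\Pi$ merges at $P_1$, as it does if $P_1$ is in the Kullback-Leibler support. Then the following are equivalent.*

1. *The Bayes estimator is asymptotically unbiased at every $P\in\mathcal P$.*
2. *The posterior is consistent in probability at every $P\in\mathcal P$.*
3. *$\Pi$ merges at every $P\in\mathcal P$, that is, $n^{-1}\sum_{j<n}E\,D(P\|\hat P_j)\to0$.*

*In that case the prior mass bound of Lemma 2.3(3) holds throughout the total variation closure of $\mathcal P$.*

PROOF. Theorem 3.1 gives $1\Rightarrow3$, Remark 2.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear. The last assertion follows from Lemma 2.3. □

**Remark 3.1** The Dirichlet prior with direct observations shows that the hypothesis at $P_1$ cannot be dropped. The result is also special to Bayes estimators. An arbitrary estimator could return $P_1$ when a consistent test accepts $P_1$, and the empirical measure otherwise.

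## 4 Bayesian Estimator: Known Competing Risk

### 4.1 The Set Up

Follow-up ends at a time $\tau<\infty$, and times not less than $\tau$ are recorded as $\infty$. The sample space is thus $[0,\tau)\cup\{\infty\}$, with $\infty$ an isolated point. Given $G$, let $X_i\sim G$ and $Y_i\sim F_0$ be independent. We observe $Z_i=X_i\wedge Y_i$.

Write $\gamma=G\{\infty\}$, and similarly $\gamma_0$ for the true distribution $G_0$ and $\hat\gamma_n$ for the posterior mean $\hat G_n$. The point mass $\delta_\infty$ represents no excess risk. For the rest of the paper we make two standing assumptions.

- $F_0$ has no atoms in $[0,\tau)$, and $\kappa=F_0\{\infty\}\in(0,1)$.
- $\Pi(\gamma>1-\varepsilon)>0$ for every $\varepsilon>0$.

The second says that $\delta_\infty$ is in the weak support of $\Pi$, which is necessary for consistency at $\delta_\infty$.

The law $H_G$ of $Z_i$ has survival function $\bar F_0\bar G$, so
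$$H_G(dz)=\bar G(z)F_0(dz)+\bar F_0(z)G(dz)\ \text{ on }[0,\tau),\qquad H_G\{\infty\}=\kappa\gamma . \tag{6}$$
The map $G\mapsto H_G$ is given by a Markov kernel, is weakly continuous, and sends $\delta_\infty$ to $F_0$. We have $\sup|\bar G-\bar G'|\le\|H_G-H_{G'}\|/\kappa$. Solving (6) for $G(dz)$ then gives
$$\|H_G-H_{G'}\|\le\|G-G'\|\le2\kappa^{-2}\|H_G-H_{G'}\|. \tag{7}$$

From now on $M_n$, $R_n$, $r$ and $L_n$ refer to the observations $Z_i$, and $H_0=H_{G_0}$. Since $H_G\ge\gamma F_0$,
$$M_n\ge\Big(\int\gamma^n\,d\Pi\Big)F_0^n=e^{-o(n)}F_0^n . \tag{8}$$
So *every* prior under consideration merges at $F_0$. Also, if $G_0\ll F_0$, the posterior is almost surely well defined and $\hat\gamma_n>0$ a.s.

Call $G_0$ *regular* if $\gamma_0>0$ and $D(G_0\|F_0)<\infty$. Let $h_G$, $h_0$ and $\hat h_n$ be the densities of $H_G$, $H_0$ and $\hat H_n=H_{\hat G_n}$ with respect to $F_0$. For regular $G_0$ we have $\gamma_0\le h_0\le1+dG_0/dF_0$, so $D(H_0\|F_0)<\infty$. If $\gamma\ge c>0$, then $h_G\ge c$. Splitting the integral at $h_0=\lambda\ge1$ gives
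$$\int h_0\log^+\frac{h_0}{h_G}\,dF_0\le\frac\lambda c\|G-G_0\|+\int_{h_0>\lambda}h_0\log\frac{h_0}c\,dF_0 . \tag{9}$$
The last term tends to zero as $\lambda\to\infty$.

### 4.2 Consistency at One Distribution

The following lemma turns weak convergence into strong convergence. Let $N_n$ be the unobserved number of $i\le n$ with $X_i=\infty$, and let $E_\Pi(\cdot\mid Z^n)$ denote posterior expectation.

**Lemma 4.1** *Let $G_0$ be regular. Suppose that the posterior is consistent in probability at $G_0$ and that*
$$E\,E_\Pi\big(|N_n/n-\gamma|\ \big|\ Z^n\big)\to0 . \tag{10}$$
*Then $E\|\hat G_n-G_0\|\to0$.*

PROOF. Given $Z^n$, the Bayesian law of $Z_{n+1}$ is $\hat H_n$. The part of it coming from $\{X_{n+1}=\infty\}$ is $\hat\gamma_nF_0$. Hence the posterior probability that $X_{n+1}=\infty$, given $Z^{n+1}$, is a.s. $\hat\gamma_n/\hat h_n(Z_{n+1})$. By symmetry, (10) and consistency,
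$$E\Big[\hat\gamma_n\int\frac{h_0}{\hat h_n}\,dF_0\Big]=E\,E_\Pi\Big(\frac{N_{n+1}}{n+1}\ \Big|\ Z^{n+1}\Big)\to\gamma_0 . \tag{11}$$
This controls a harmonic mean of $u_n=\hat h_n/h_0$, while weak consistency controls its arithmetic means. We now compare the two.

Fix $\varepsilon>0$. Choose a bounded continuous $\psi\ge0$ with $\int|\psi h_0-1|\,dF_0\le\varepsilon$, and put $v=\sqrt{\psi h_0}$. Then $\int(1-v)^2dF_0\le\varepsilon$, and
$$I_n:=\int\frac{(1-vu_n)^2}{u_n}\,dF_0\le\int\frac{h_0}{\hat h_n}\,dF_0-2\int v\,dF_0+\int\psi\,d\hat H_n .$$
Now $\hat\gamma_n\to\gamma_0$ and $\int\psi\,d\hat H_n\to\int v^2dF_0$, boundedly and in probability. With (11) this gives
$$\limsup E[\hat\gamma_nI_n]\le\gamma_0\int(1-v)^2\,dF_0\le\varepsilon .$$
For $0<u\le1$ we have $1-u\le|1-vu|/\sqrt u+|1-v|$. Therefore
$$\limsup E\Big[\hat\gamma_n\int\{(1-u_n)^+\}^2\,dF_0\Big]\le4\varepsilon .$$
Since $\varepsilon$ is arbitrary and $\gamma_0>0$, the integral tends to zero in probability. As $H_0\ll F_0$, so does $\|\hat H_n-H_0\|=\int(1-u_n)^+dH_0$. Now apply (7). □

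We say that $\Pi$ is *tail free at the root* if $G=\gamma\delta_\infty+(1-\gamma)\Gamma$, where $\gamma$ has support $[0,1]$ and is independent of the random distribution $\Gamma$ on $[0,\tau)$.

**Theorem 4.1** *Under the standing assumptions, the following are equivalent for a regular $G_0$.*

(a) *$G_0\in\mathcal S(\Pi)$.*

(b) *$r(H_0)=0$.*

(c) *$E\|\hat G_n-G_0\|\to0$.*

*They imply that the posterior is almost surely consistent at $G_0$. If $\Pi$ is tail free at the root, they are in turn implied by consistency in probability at $G_0$.*

PROOF. *(b) implies (a).* By (4), (7) and Pinsker's inequality, for each $\varepsilon>0$ there is a $C$ with $J(G_0,G)\le\varepsilon+C\,D(H_0\|H_G)$ for all $G$. Apply Lemma 2.2.

*(a) implies (b).* Put $c=\gamma_0/2$, $\mathcal C=\{\gamma\ge c\}$ and $\Pi'=\Pi(\cdot\mid\mathcal C)$, and use primes for quantities computed under $\Pi'$. By Lemma 2.3, $G_0\in\mathcal S(\Pi')$. By (9) and (4), for each $\varepsilon$ there is a $C$ with $D(H_0\|H_G)\le\varepsilon+CJ(G_0,G)$ on $\mathcal C$. Lemma 2.2 gives $R'_n(H_0)=o(n)$. Since $M_n\ge\Pi(\mathcal C)M_n'$, we get (b).

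*(a) implies almost sure consistency.* We keep this notation and show that $\liminf L_n'/n\ge0$ a.s. Fix $n$. Let $\hat h^{(i)}\ge c$ be the predictive density under $\Pi'$ given all the observations except $Z_i$, and put
$$U_i=E\Big[\log\frac{\hat h^{(i)}(Z_i)}{h_0(Z_i)}\ \Big|\ Z^i\Big].$$
The difference between $L_n'$ and the logarithm in this display does not depend on $Z_i$. Hence the martingale decomposition of $L_n'$ is
$$L_n'-EL_n'=\sum_{i=1}^n\big(U_i-E[U_i\mid Z^{i-1}]\big).$$
We have $U_i\ge\log(c/h_0(Z_i))$ and, by Jensen's inequality, $Ee^{U_i}\le1$. For $\lambda>0$ put $U_i^\lambda=\max(U_i,-\lambda)$. Then
$$L_n'-EL_n'\ge\sum_{i=1}^n\big(U_i^\lambda-E[U_i^\lambda\mid Z^{i-1}]\big)-\sum_{i=1}^n\Big(\log\frac{h_0(Z_i)}c-\lambda\Big)^+ .$$
Since $E(U_i^\lambda)^4\le\lambda^4+24$, Burkholder's inequality shows that the first sum has fourth moment $O(n^2)$. It is therefore $o(n)$ a.s. The second sum divided by $n$ converges a.s. to a constant, which tends to zero as $\lambda\to\infty$. Since $EL_n'=o(n)$, we obtain $\liminf L'_n/n\ge0$, and hence $\liminf L_n/n\ge0$, a.s.

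By Remark 2.1 the posteriors of $H_G\{\infty\}$ and of each $\bar H_G(t)$ are a.s. consistent. Dividing by $\kappa$ and $\bar F_0(t)$ gives consistency for $G$.

*(b) implies (c).* We have just obtained consistency. The event $\{|N_n/n-\gamma|>\varepsilon\}$ has Bayesian probability at most $2e^{-2n\varepsilon^2}$, so Lemma 2.1 gives (10). Apply Lemma 4.1.

*(c) implies (b).* By (8), $-L_n\le\sum_i\log h_0(Z_i)+o(n)$, with a deterministic remainder. So $(-L_n/n)^+$ is uniformly integrable, and $\liminf L_n/n\ge-D(H_0\|F_0)$ a.s.

For $0<c<1/2$, let $B_n$ be the event that $\gamma<2c$ and at least $n\kappa\gamma_0/2$ observations equal $\infty$. Its Bayesian probability is at most $2^n(2c)^{n\kappa\gamma_0/2}$. Fix $c$ so small that Lemma 2.1(2) applies. With the strong law this gives $\Pi(\gamma<2c\mid Z^n)\to0$ a.s., so that $\hat\gamma_j\ge c$ for all large $j$. Consequently there is an a.s. finite $V$, not depending on $n$, with
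$$-L_n=\sum_{j<n}\log\frac{h_0}{\hat h_j}(Z_{j+1})\le V+\sum_{j<n}1_{\{\hat\gamma_j\ge c\}}\log^+\frac{h_0}{\hat h_j}(Z_{j+1}).$$
By (9) and (c), the expectation of the $j$th term on the right tends to zero. Thus $(-L_n/n)^+\to0$ in probability, and so in mean. This is (b).

*The last assertion.* By Lemma 4.1 it suffices to prove (10) for a prior that is tail free at the root. This is the uniform consistency of binomial posteriors, compare Diaconis and Freedman (1990). Given all the $X_i$ and $Y_i$, the posterior of $\gamma$ has density proportional to $\exp\{-n\,d(N_n/n,\gamma)\}$ with respect to its prior, where $d$ is the binary divergence. By compactness and full support,
$$\inf_{0\le x\le1}\Pi\big(d(x,\gamma)<\varepsilon^2\big)>0 .$$
Also $d(x,\gamma)\ge2\varepsilon^2$ when $|x-\gamma|>\varepsilon$. So the conditional probability of $|N_n/n-\gamma|>\varepsilon$ is $O(e^{-n\varepsilon^2})$, uniformly in $N_n$. Averaging given $Z^n$ proves (10). □

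### 4.3 The Characterization

We can now state the main result for the survival problem. It needs no structure on the prior.

**Theorem 4.2** *Let $\mathcal G$ be a class of distributions, each with an atom at $\infty$ and a bounded density with respect to $F_0$. Suppose that $(1-s)G+s\delta_\infty\in\mathcal G$ whenever $G\in\mathcal G$ and $0<s<1$. For any prior satisfying the standing assumption, the following are equivalent.*

1. *The Bayes estimator is asymptotically unbiased at every $G_0\in\mathcal G$.*
2. *The posterior is almost surely consistent at every $G_0\in\mathcal G$.*
3. *$E\|\hat G_n-G_0\|\to0$ for every $G_0\in\mathcal G$.*
4. *$\mathcal G\subset\mathcal S(\Pi)$.*

*When they hold, the conclusions of 2 and 3 extend to every regular $G_0$ in the total variation closure of $\mathcal G$. This extension also holds under any other known risk $F_1$ satisfying the standing assumption, with regularity taken relative to $F_1$.*

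PROOF. Assume 1 and let $G_0\in\mathcal G$. Then $H_0\le CF_0$ for some $C>1$, and $r(F_0)=0$ by (8). The distribution $(1-s)H_0+sF_0$ is the law of the data under $(1-s)G_0+s\delta_\infty$, so $\hat H_n$ is asymptotically unbiased there. Theorem 3.1 gives $r(H_0)=0$, and Theorem 4.1 gives $G_0\in\mathcal S(\Pi)$.

By Theorem 4.1, statement 4 implies 2 and 3, and each of these implies 1. The final assertions follow from Theorem 4.1, because $\mathcal S(\Pi)$ is closed and does not depend on $F_0$. □

For example, let $F_0$ have a Lebesgue density bounded away from zero on $[0,\tau)$. A prior that is asymptotically unbiased at all $G_0$ with a smooth bounded density and $\gamma_0>0$ is then almost surely consistent at every regular $G_0$.

**Remark 4.1** For a general prior one point cannot replace the segment. Take $G_0=F_0$. Let $\sigma_j$ alternate between $1$ and $-1$ on $2^j$ consecutive intervals of equal $H_0$-mass covering $[0,\tau)$, with $\sigma_j(\infty)=0$. Put $dH_j=(1+\varepsilon_j\sigma_j)\,dH_0$, where $\varepsilon_j\le1/3$ decreases strictly to a positive limit. The hazard of $H_j$ is at least half that of $H_0$, and hence at least that of $F_0$. So $H_j=H_{G_j}$ for distributions $G_j$, and $G_j\to G_0$ weakly.

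Give mass $1/2$ to $\delta_\infty$ and mass $2^{-j-1}$ to $G_j$, $j\ge1$. The numbers $D(H_0\|H_j)$ decrease strictly, and for small $\varepsilon_1$ they are below $D(H_0\|F_0)$. Each atom therefore loses its posterior mass almost surely, and the posterior is consistent at $G_0$. But the Hellinger affinities of $F_0$ and the $H_j$ with $H_0$ are bounded by some $\rho<1$. Hence $Ee^{L_n/2}=O(\rho^n)$ and $r(H_0)>0$.

**Remark 4.2** With unlimited follow-up and continuous $F_0$ we still have $D(F_0\|H_G)\le-\int\log\bar G\,dF_0$. Suppose that, for every $\varepsilon>0$, the right side is below $\varepsilon$ with positive prior probability. Then Corollary 3.1 applies with $P_1=F_0$. Consistency in probability at all $H_G$ with bounded density relative to $F_0$, mass of $G$ at infinity being allowed, is then equivalent to merging at all of them.

## 5 Bayesian Estimator: Particular Priors

Let $\alpha$ be a distribution on $[0,\tau)$ with a continuous, strictly increasing distribution function, and suppose that $F_0\ll\alpha$ on $[0,\tau)$. Let $\mathcal T_m$ be the partition of $[0,\tau)$ into $2^m$ intervals of equal $\alpha$-mass, and let $T_m$ be $\mathcal T_m$ together with $\{\infty\}$. For a regular $G_0\neq\delta_\infty$,
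$$\sum_{I\in\mathcal T_m}\min(G_0(I),2^{-m})\ge\mu:=\int\min\Big(\frac{dG_0}{d\alpha},1\Big)d\alpha>0 . \tag{12}$$

**Lemma 5.1** *Let $G_0\in\mathcal S(\Pi)$. Suppose that under the prior $V_m$ is a sum of $2^m$ independent variables with values in $[0,2^{-m}]$, and that $V_m\le C\|G-G_0\|_{T_{m+1}}$ for a constant $C$. Then $E_\Pi V_m\to0$.*

PROOF. If $E_\Pi V_m\ge2\eta>0$, Hoeffding's inequality gives
$$\Pi(\|G-G_0\|_{T_{m+1}}\le\eta/C)\le\exp(-2^{m+1}\eta^2).$$
By Lemma 2.3(3) this can happen for only finitely many $m$. □

### 5.1 Pólya Trees

Let $\Pi$ be tail free at the root, with $\Gamma$ a symmetric Pólya tree. That is, the proportions $\xi_I$ of mass which the intervals $I\in\mathcal T_m$, $m\ge0$, give to their left halves are independent $\mathrm{Beta}(a_m,a_m)$ variables. With direct observations, tail free priors are consistent whatever their parameters.

**Theorem 5.1** *If $a_m\to\infty$, then at every regular $G_0$ the posterior is almost surely consistent and $E\|\hat G_n-G_0\|\to0$. Otherwise the posterior fails to be consistent, even in probability, at every regular $G_0\ne\delta_\infty$.*

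PROOF. Suppose that the posterior is consistent in probability at a regular $G_0\ne\delta_\infty$. By Theorem 4.1, $G_0\in\mathcal S(\Pi)$. Let $\xi^0_I\in[0,1]$ be the proportions for $G_0$, and let $I'$ be the left half of $I$. Then
$$G_0(I)|\xi_I-\xi_I^0|\le|G(I)-G_0(I)|+|G(I')-G_0(I')| .$$
So Lemma 5.1 applies, with $C=4$, to
$$V_m=\sum_{I\in\mathcal T_m}\min(G_0(I),2^{-m})\,|\xi_I-\xi_I^0| .$$
Since $1/2$ is the median of $\xi_I$,
$$E_\Pi|\xi_I-\xi^0_I|\ge E_\Pi|\xi_I-\tfrac12|\ge2\,\mathrm{Var}\,\xi_I=\frac1{4a_m+2}.$$
By (12), $E_\Pi V_m\ge\mu/(4a_m+2)$. Hence $a_m\to\infty$.

Conversely, let $a_m\to\infty$. By Theorem 4.1 and Lemma 2.3(1), it suffices to prove merging under direct observation on a set that is dense in total variation among the $G_0\ll\alpha+\delta_\infty$. So let $0<\gamma_0<1$, and let $dG_0/d\alpha$ be positive, bounded by $B$, and constant on the intervals of $\mathcal T_{m_0}$. We may assume that $a_m\ge1$ for $m\ge m_0$.

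Let $\rho(N,a)$ be the redundancy of $N$ fair coin tosses under a $\mathrm{Beta}(a,a)$ prior. We need two bounds on it. After $j$ tosses the divergence in (1) is at most
$$\tfrac12\log\Big(1+\frac{j^2}{4a(a+j)}\Big)\le\frac j{8a},$$
so $\rho(N,a)\le N(N-1)/(16a)$. Next let $a\ge1$ and $N\ge1$. By unimodality the set $\{|2\xi-1|\le(2N)^{-1/2}\}$ has prior probability at least $(2N)^{-1/2}$. On it the divergence from the fair coin is at most $1/(2N)$. So (2) gives
$$\rho(N,a)\le\tfrac12\log(2N)+\tfrac12\le\sqrt N .$$

The partitions $T_m$ generate the Borel sets. By the chain rule, the direct redundancy equals that of the observations grouped by $T_{m_0}$, plus
$$\sum_{m\ge m_0}\sum_{I\in\mathcal T_m}E\,\rho(N_I,a_m),\qquad N_I\sim\mathrm{Bin}(n,G_0(I)).$$
The grouped part is $o(n)$ by (2). At level $m$ we have $\sum_IE\sqrt{N_I}\le\sqrt{n2^m}$ and $\sum_IEN_I(N_I-1)\le Bn^22^{-m}$. Use the first bound when $2^m\le\delta n$ and the second otherwise. The double sum is then at most
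$$4n\sqrt\delta+\frac{Bn}{8\delta\,\inf\{a_m:2^m>\delta n\}} .$$
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. □

The Dirichlet prior with parameter $M\alpha+M'\delta_\infty$ has $a_m=M2^{-m-1}$. It therefore lies far on the inconsistent side of the boundary.

### 5.2 Neutral to the Right Priors

A prior is neutral to the right if $-\log\bar G$ has independent increments, see Doksum (1974). When the cause of death is recorded, many such priors are consistent, see Kim and Lee (2001).

**Theorem 5.2** *Let $\Pi$ be neutral to the right, with $\gamma>0$ a.s., and satisfy the standing assumption. Then $\delta_\infty$ is the only regular member of $\mathcal S(\Pi)$. Consequently, if $G_0\ne\delta_\infty$ has $\gamma_0>0$ and a bounded density with respect to $F_0$, the posterior is inconsistent at $(1-s)G_0+s\delta_\infty$ for a set of $s$ of positive Lebesgue measure.*

PROOF. For $I\in\mathcal T_m$ let $I^+$ be the part of the sample space to the right of $I$. The variables
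$$\Lambda_G(I)=\log\{1+G(I)/G(I^+)\},\qquad I\in\mathcal T_m,$$
are independent under $\Pi$. For a regular $G_0$ put
$$V_m(G_0)=\sum_{I\in\mathcal T_m}\min\big(|\Lambda_G(I)-\Lambda_{G_0}(I)|,\,2^{-m}\big),\qquad\varepsilon=\|G-G_0\|_{T_m}.$$
If $\varepsilon\le\gamma_0/2$, then $G(I^+)\ge\gamma_0/2$ for all $I$, and so
$$V_m(G_0)\le4\varepsilon/\gamma_0+2\varepsilon/\gamma_0^2\le6\varepsilon/\gamma_0^2 .$$
The final bound also holds for larger $\varepsilon$, because $V_m\le1$. By Lemma 5.1, $E_\Pi V_m(G_0)\to0$ whenever $G_0\in\mathcal S(\Pi)$.

Now $\delta_\infty\in\mathcal S(\Pi)$, since $\|G-\delta_\infty\|=1-\gamma$. Also $\Lambda_{\delta_\infty}=0$ and $\Lambda_{G_0}(I)\ge G_0(I)$. So for a regular $G_0\neq\delta_\infty$, (12) gives $V_m(G_0)+V_m(\delta_\infty)\ge\mu>0$. Hence $G_0\notin\mathcal S(\Pi)$. The last assertion follows from Theorems 3.1 and 4.1. □

### 5.3 Discussion

We return to the two explanations offered by Shyamalkumar (1996).

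*Kullback-Leibler support is not necessary.* Take the Pólya tree with $a_m=m+1$. From $\sqrt{1+x}\le1+x/2-x^2/12$ on $[-1,1]$ we get
$$E_\Pi\sum_{I\in\mathcal T_m}\sqrt{\Gamma(I)\alpha(I)}\le\prod_{j<m}\Big(1-\frac1{12(2a_j+1)}\Big)\to0 .$$
So $\Gamma$ is a.s. singular with respect to $\alpha$. For a regular $G_0\neq\delta_\infty$, (7) then shows that $\|H_G-H_0\|\ge\kappa^2(1-\gamma_0)/2$ with prior probability one. The truth is not even in the total variation support, yet the posterior is consistent by Theorem 5.1. This example also shows that the total variation statements in Section 4 cannot be extended from the posterior mean to the posterior itself.

*Discreteness does not force inconsistency.* Let $\Pi'$ have an atom at each point of a countable set which contains $\delta_\infty$ and is dense in total variation among the $G\ll F_0$. Draw $G'$ from $\Pi'$, and independently draw $M$ with $P(M\ge x)=1/x$ for $x\ge1$. Then draw $G$ from the Dirichlet process with parameter $MG'$. This $G$ is a.s. discrete.

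By the Pólya urn scheme, the law of $X_1,\dots,X_n$ given $(M,G')$ is at least
$$\prod_{i<n}\frac M{M+i}\,(G')^n\ \ge\ e^{-n^2/(2M)}(G')^n .$$
Restricting to $M\ge n^2$ shows that the marginal law of the $X_i$ is at least $e^{-1/2}n^{-2}$ times their marginal law under $\Pi'$. This inequality is preserved by Markov kernels, so $\mathcal S(\Pi)\supset\mathcal S(\Pi')$. The latter contains every $G_0\ll F_0$. The posterior is therefore almost surely consistent at every regular $G_0$.

What survives of both explanations is Theorem 4.2. The known risk offers a competing account of every death, and a prior which predicts the exact times of death poorly cannot assign the causes in the right proportions. To learn the survival function throughout a class of the kind considered there, the Bayes estimator must also learn the density.

## 6 Concluding Remarks

We have shown that merging, the property behind Schwartz's theorem, is necessary for consistency on a convex class once it holds at a member which boundedly dominates the others. Under a known competing risk with finite follow-up, $F_0$ is such a member. This gives a necessary and sufficient condition on the prior, the same for all known risks of the type considered.

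We have not treated true distributions with infinite divergence from $F_0$, which include those with atoms before $\tau$, or those with $\gamma_0=0$. With unlimited follow-up we have proved only the statement in Remark 4.2, which requires a condition on the tails of the prior.

## References

Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory* **50**, 2657-2673.

Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory* **58**, 1302-1318.

Bariletto, N. and Walker, S.G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Barron, A.R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, University of Illinois.

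Barron, A.R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, Oxford University Press, 27-52.

Diaconis, P. and Freedman, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* **18**, 1317-1327.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2**, 183-201.

Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11**, 1109-1118.

Ghosh, J.K., Hjort, N.L., Messan, C. and Ramamoorthi, R.V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136**, 2297-2308.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29**, 666-686.

Kleijn, B.J.K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49**, 182-202.

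Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 211-249.

Pruitt, R.C. (1992). An inconsistent Bayes estimator in bivariate survival curve analysis. *Statist. Probab. Lett.* **15**, 177-180.

Rojo, J. and Samaniego, F.J. (1991). On nonparametric maximum likelihood estimation of a distribution uniformly stochastically smaller than a standard. *Statist. Probab. Lett.* **11**, 267-271.

Rojo, J. and Samaniego, F.J. (1993). On estimating a survival curve subject to a uniform stochastic ordering constraint. *J. Amer. Statist. Assoc.* **88**, 566-572.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10-26.

Shyamalkumar, N.D. (1996). Estimation of a survival function in a sub-class of a uniformly stochastically dominated family. Technical Report 96-20, Purdue University.

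van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14-44.
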